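# A Short Proof of Locality Sensitive Hashing in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of an $(r,cr,p_1,p_2)$-sensitive hash family is measured by $\rho=\log(1/p_1)/\log(1/p_2)$. Using integral geometry and dimension reduction, Deng, Gao, Lu, Luo and Xin obtained $\rho\le 1/c$ in the hyperbolic plane and $\rho\le 1.59/c$ in $\mathbb H^d$ for $d\ge3$. We give one short, self-contained proof of both bounds. The binomial series maps $\mathbb H^d$ to a unit sphere, which we partition by random caps. The only fact about hyperbolic geometry that we use is the distance formula. The proof gives $\rho<1/c$ in every dimension, on the whole space, with $p_1$ and $p_2$ independent of $d$.

## 1 Introduction

Locality Sensitive Hashing (LSH), introduced by Indyk and Motwani [8], reduces approximate nearest neighbor search to finding a random partition that keeps near points together more often than far points. For approximation factor $c$, it achieves query exponent $1/c$ in Hamming space [8] and $1/c^2+o(1)$ in Euclidean space [1].

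Hyperbolic space is a common host for hierarchical data [13], so one would like such partitions there too. The first were constructed by Deng, Gao, Lu, Luo and Xin [6]. This paper gives a simpler proof of their upper bounds, in a stronger form.

### 1.1 LSH Framework

**Definition 1 (Locality Sensitive Hashing).** A hash family $\mathcal H$ on a metric space is a probability distribution on maps $h$ from the space to a countable set. Let $r>0$, $c>1$ and $0<p_2<p_1<1$. The family is *$(r,cr,p_1,p_2)$-sensitive* if

- $\Pr[h(x)=h(y)]\ge p_1$ for all $x,y$ at distance at most $r$, and
- $\Pr[h(x)=h(y)]\le p_2$ for all $x,y$ at distance at least $cr$.

Its exponent is $\rho(\mathcal H)=\log(1/p_1)/\log(1/p_2)$.

For constant $p_1,p_2$, such a family answers $(c,r)$-approximate near neighbor queries on $n$ points with $O(n^\rho\log n)$ hash and distance evaluations [8].

### 1.2 Our Results and Techniques

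**Theorem 2.** *Let $r>0$, $c>1$ and $\varepsilon>0$. There are $0<p_2<p_1<1$ such that, for every $d\ge2$, the space $\mathbb H^d$ has an $(r,cr,p_1,p_2)$-sensitive family $\mathcal H$ with*
$$\rho(\mathcal H)<\frac{\log\cosh r}{\log\cosh cr}+\varepsilon. \tag{1}$$
*For small enough $\varepsilon$, the right side is less than $1/c$.*

This contains both upper bounds of [6]: $\rho\le1/c$ for $d=2$ (Theorem 4 there) and $\rho\le1.59/c$ for $d\ge3$ (Theorem 6 there). It gives $\rho<1$ for every $c>1$, and it needs no ball enclosing the data. As $r\to0$, the ratio in (1) tends to the Euclidean exponent $1/c^2$.

The proof in [6] first evaluates the kinematic measure of the geodesics separating two points of $\mathbb H^2$. It then projects $\mathbb H^d$ to $\mathbb H^2$ following [4], proves a stretch inequality for this projection, and bounds the expected projected distance from both sides. The factor $1.59$ is the gap between those two bounds.

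We use none of these steps. In the Klein model, $(\cosh d_{\mathbb H}(x,y))^{-s}$ is the normalization of $(1-x\cdot y)^{-s}$, a power series in $x\cdot y$ with positive coefficients. It is therefore an inner product of unit vectors (Section 2). We hash these vectors by random caps, and the bound $1/c$ comes from the convexity of $\log\cosh$ (Section 3). These two sections are the entire proof.

The unit vectors have infinitely many coordinates. Appendix A, which Theorem 2 does not need, truncates them to obtain $O(d)$ evaluation time on a ball of fixed radius, the setting of [6].

### 1.3 Related Work on Hashing and Hyperbolic Spaces

Both of our lemmas are known in substance, and we prove them in full. The positive definiteness of $(\cosh d_{\mathbb H})^{-s}$ goes back to Faraut and Harzallah [7]; see also Monod [12]. Realizing a power series by tensor powers is a standard device. The cap partition is the Spherical LSH of Andoni, Indyk, Nguyen and Razenshteyn [2], analyzed further in [3], and it has a precursor in the rounding of Karger, Motwani and Sudan [9]. The closest work in method is that of Christiani [5], who handles $\ell_p$ distances by a kernel feature map followed by Gaussian caps. Our contribution is to observe that this method, with the kernel of [7], proves and improves the bounds of [6].

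Another route starts from Robertson's Crofton formula in $\mathbb H^d$ [14], which would extend the planar argument of [6] and give $\rho\le1/c$ on a bounded ball. That route requires constructing an invariant measure on hyperplanes, proving it finite on those that meet the ball, and deriving the formula from two-point homogeneity. The measure has radial density $\cosh^{d-1}t$, so the resulting hash separates a given pair with probability exponentially small in $d$. Our argument involves no geodesics, isometries or invariant measures.

Hyperbolic nearest neighbor search has also been studied without LSH, in fixed dimension [10] and under a local doubling assumption [11].

## 2 Mapping $\mathbb H^d$ to a Sphere

We work in the Klein model. Here $\mathbb H^d$ is the open unit ball of $\mathbb R^d$, with distance given by
$$\cosh d_{\mathbb H}(x,y)=\frac{1-x\cdot y}{\sqrt{(1-x\cdot x)(1-y\cdot y)}}. \tag{2}$$

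**Lemma 3.** *For every $s>0$ there is a map $\phi$ from $\mathbb H^d$ to the unit sphere of $\ell_2$ such that*
$$\phi(x)\cdot\phi(y)=(\cosh d_{\mathbb H}(x,y))^{-s}.$$

*Proof.* For $|t|<1$ we have $(1-t)^{-s}=\sum_{k\ge0}b_kt^k$, where $b_0=1$ and $b_k=s(s+1)\cdots(s+k-1)/k!>0$. Let $x^{\otimes k}$ be the vector of all $d^k$ products $x_{i_1}\cdots x_{i_k}$, so that $x^{\otimes k}\cdot y^{\otimes k}=(x\cdot y)^k$. Then the concatenation
$$\psi(x)=\big(\sqrt{b_k}\,x^{\otimes k}\big)_{k\ge0}$$
lies in $\ell_2$ and satisfies $\psi(x)\cdot\psi(y)=(1-x\cdot y)^{-s}$. Set $\phi(x)=\psi(x)/\|\psi(x)\|$ and compare with (2). ∎

## 3 Locality Sensitive Hashing for $\mathbb H^d$

The hash function sends $x$ to the first random cap that contains $\phi(x)$.

> **Parameters:** $s>0$ and $T>0$.
>
> 1. Sample independent sequences $g_1,g_2,\dots$, each with independent $\mathcal N(0,1)$ entries.
> 2. For a unit vector $u\in\ell_2$, let $I(u)$ be the least $i$ with $g_i\cdot u>T$, or $\infty$ if there is none.
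> 3. Hash $x\in\mathbb H^d$ to $h(x)=I(\phi(x))$.

We read $g_i\cdot u$ as the upper limit of its partial sums, so $h$ is defined everywhere. For fixed unit vectors $u,v$, the sums converge almost surely, and $g_i\cdot u$ and $g_i\cdot v$ are jointly Gaussian with mean $0$, variance $1$ and covariance $u\cdot v$.

Write $Q(t)=\Pr[\mathcal N(0,1)>t]$. We use the standard tail estimate $\log(1/Q(t))\sim t^2/2$ as $t\to\infty$.

**Lemma 4.** *Let $u,v$ be unit vectors with $u\cdot v=\alpha>-1$, and put $a=\sqrt{(1+\alpha)/2}$. Then*
$$P_-(\alpha):=\frac{Q((T+1)/a)}{4Q(T)}\ \le\ \Pr[I(u)=I(v)]\ \le\ \frac{Q(T/a)}{Q(T)}=:P_+(\alpha).$$

*Proof.* Let $X=g_1\cdot u$ and $Y=g_1\cdot v$. Almost surely there is a first cap containing $u$ or $v$, and they collide exactly when it contains both. Hence
$$\Pr[I(u)=I(v)]=\frac{\Pr[\min(X,Y)>T]}{\Pr[\max(X,Y)>T]}.$$
The denominator lies between $Q(T)$ and $2Q(T)$.

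The pair $(X,Y)$ has the law of $(aU+bV,\ aU-bV)$, where $b=\sqrt{1-a^2}$ and $U,V$ are independent standard Gaussians. So the numerator equals $\Pr[aU-b|V|>T]$. This is at most $Q(T/a)$, and at least
$$\Pr[aU>T+1]\cdot\Pr[|V|\le1]\ \ge\ \tfrac12\,Q((T+1)/a).\qquad∎$$

*Proof of Theorem 2.* The function $L(t)=\log\cosh t$ is strictly convex and $L(0)=0$, so $L(r)/L(cr)<1/c$. This proves the last assertion, and we may shrink $\varepsilon$ so that the right side of (1) is below $1/c$.

By Lemma 3, near pairs have $\phi(x)\cdot\phi(y)\ge\alpha_1:=e^{-sL(r)}$, and far pairs have $0<\phi(x)\cdot\phi(y)\le\alpha_2:=e^{-sL(cr)}$. Both $P_-$ and $P_+$ are increasing. By Lemma 4, the two collision conditions of Definition 1 therefore hold with
$$p_1=P_-(\alpha_1),\qquad p_2=P_+(\alpha_2).$$
These numbers lie in $(0,1)$ and do not depend on $d$.

For fixed $\alpha\in(0,1)$ and $T\to\infty$, the tail estimate gives
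$$\log\frac1{P_\pm(\alpha)}\sim\frac{T^2}{2}\Big(\frac1{a^2}-1\Big)=\frac{T^2}{2}\cdot\frac{1-\alpha}{1+\alpha}.$$
Since $(1-e^{-t})/(1+e^{-t})=\tanh(t/2)$, we obtain
$$\rho=\frac{\log(1/p_1)}{\log(1/p_2)}\ \xrightarrow{\ T\to\infty\ }\ \frac{\tanh(sL(r)/2)}{\tanh(sL(cr)/2)}\ \xrightarrow{\ s\to0\ }\ \frac{L(r)}{L(cr)}.$$
Choose $s$ small and then $T$ large, depending only on $r,c,\varepsilon$, so that (1) holds. Then $\rho<1$, which gives $p_2<p_1$. ∎

## 4 Conclusion

The binomial series and a Gaussian tail estimate suffice to give LSH with $\rho<1/c$ in hyperbolic space of any dimension. We do not claim that the exponent in (1) is optimal at every scale $r$. We have also not optimized the constants, and the one-bit hash of [6] may be preferable in practice.

## A Evaluating the Hash in $O(d)$ Time

**Proposition 5.** *On the ball $B(0,R)\subset\mathbb H^d$, Theorem 2 holds with hash functions that are specified by $O(d)$ Gaussian samples and evaluated with $O(d)$ real operations. The implied constants depend only on $r,c,\varepsilon,R$.*

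*Proof.* Keep $s,T,\alpha_1,\alpha_2$ from the proof of Theorem 2, and take $\delta>0$ small enough that $\alpha_i\pm2\delta\in(0,1)$ for $i=1,2$. We choose three integers $K,m,N$, none depending on $d$.

*Degree.* Let $S(t)=\sum_{k\le K}b_kt^k$, so that $S(t)\ge1$ for $t\ge0$. For any Euclidean vector $z$, let $\tilde\phi(z)$ be the normalization of $(\sqrt{b_k}\,z^{\otimes k})_{k\le K}$. Then
$$\tilde\phi(z)\cdot\tilde\phi(w)=\frac{S(z\cdot w)}{\sqrt{S(z\cdot z)\,S(w\cdot w)}}. \tag{3}$$
By (2), points of $B(0,R)$ have norm at most $\tanh R<1$. The binomial series converges uniformly for $|t|\le\tanh^2R$. So we can choose $K$ such that $\tilde\phi(x)\cdot\tilde\phi(y)$ is within $\delta$ of $\phi(x)\cdot\phi(y)$ for all $x,y\in B(0,R)$.

*Dimension.* Let $G$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. For $x,y$ in the unit ball, $Gx\cdot Gy$ has mean $x\cdot y$ and variance $(\|x\|^2\|y\|^2+(x\cdot y)^2)/m\le2/m$. The right side of (3) is a uniformly continuous function of its three inner products on $[-2,2]\times[0,2]^2$. Applying Chebyshev's inequality to these three products, we can choose $m$ such that each pair $x,y\in B(0,R)$ satisfies
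$$\big|\tilde\phi(Gx)\cdot\tilde\phi(Gy)-\phi(x)\cdot\phi(y)\big|\le2\delta$$
with probability at least $1-\delta$.

*Number of caps.* Choose $N$ with $(1-Q(T))^N\le\delta$. Merging all buckets with index above $N$ increases a collision probability by at most $\delta$.

Now hash $x$ to $\min\{I(\tilde\phi(Gx)),\,N+1\}$, with the caps independent of $G$. By Lemma 4, applied conditionally on $G$, near pairs collide with probability at least $(1-\delta)P_-(\alpha_1-2\delta)$. Far pairs collide with probability at most $P_+(\alpha_2+2\delta)+2\delta$. As $\delta\to0$ these bounds tend to $p_1$ and $p_2$, so the strict inequality (1) persists for small $\delta$.

Computing $Gx$ takes $O(md)$ operations, and the remaining work depends only on $K$, $m$ and $N$. ∎
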